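\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsthm,amsmath,amssymb,bm}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{hyp}{Assumption}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\G}{\mathbb G}
\newcommand{\V}{\mathbb V}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\I}{\mathbb I}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\bi}{\bm{i}}

\title{Ties and the Effective Sample Size of Exchangeable Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A jointly exchangeable and dissociated array of order $k$, observed on $n$ units, contains $\lfloor n/k\rfloor$ independent observations. For estimating a mean, it may be worth no more than $n/k$. We ask what it is worth for estimating the whole marginal distribution. In the worst case the answer is $(2k-1)n/k^2$, hence $3n/4$ with dyadic data. This number gives the exact asymptotic minimax risk, both for a distribution on a large alphabet in total variation and for a smooth density in $L^2$. The explanation lies in ties. We show that the quadratic variation of the limit of the empirical process is $k^2$ times the probability that two overlapping tuples carry the same value, and we characterize the quadratic variations that can occur. In particular, $\sqrt c$ times a Brownian bridge is a possible limit if and only if $c\le k^2/(2k-1)$. For dyadic data, we also find the sharp bound on ties when atoms are allowed. It yields the minimax quadratic risk $17/(12n)$ for discrete distributions.

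\medskip
\textbf{Keywords:} exchangeable arrays, design effect, quadratic variation, minimax constants.
\end{abstract}

\section{Introduction}

Polyadic data are less informative than their size suggests. Trade flows between $n$ countries provide $n(n-1)$ observations, but any two flows that involve the same country may be dependent. More generally, consider observations indexed by the $k$-tuples of $n$ units. Disjoint tuples are independent, so the data contain an i.i.d.\ sample of size $\lfloor n/k\rfloor$. If each observation is the sum of $k$ Gaussian unit effects, no estimator of the mean has a smaller minimax risk than with $n/k$ i.i.d.\ observations. It is therefore tempting to regard $n/k$ as the effective sample size under least favorable dependence.

\medskip
Existing distribution-free guarantees are built on this number. They go back to Hoeffding (1963), and the refinements of Pelekis and Ramon (2015) and Ai et al.\ (2026) keep the ratio $n/k$. Davezies, D'Haultf\oe uille and Guyonvarch (2021, DDG hereafter) carry Hoeffding's bound over to exchangeable arrays. They prove that the empirical process of such arrays converges to a Gaussian process $\G$ under the usual i.i.d.\ conditions. The law of $\G$ depends on the array, and to our knowledge the question of which laws are possible has not been raised. For the marginal density of dyadic data, Graham, Niu and Powell (2024) study kernel estimators and Cattaneo, Feng and Underwood (2024) obtain minimax rates. Both papers restrict the dependence, by requiring a smooth density conditional on the latent unit effects.

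\medskip
In this paper, we leave the dependence unrestricted and show that $n/k$ is too pessimistic when the target is the distribution itself. The correct number is $n/\kappa$, with
$$\kappa=\frac{k^2}{2k-1}.$$
It exceeds $n/k$ by one half with dyadic data, and it is almost twice $n/k$ for large $k$. Specifically, we compute the exact asymptotic minimax risk, over all estimators and all arrays, for a distribution on a large alphabet under $\ell^1$ loss and for a Sobolev density under $L^2$ loss. In both cases it equals the risk with $n/\kappa$ i.i.d.\ observations.

\medskip
These results come from a description of the fine structure of $\G$. When the marginal distribution has no atom, the quadratic variation of $\G$ is determined by exact ties between tuples that share one unit. We characterize the possible quadratic variations and the arrays for which the total is largest. In those arrays, each tuple reports a characteristic of its highest-ranked member. Such variables are used in practice: an example is the lower of the democracy scores of two countries (Oneal and Russett, 1997).

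\medskip
We then allow for atoms. For every $k$, we bound the probability of a tie with a remainder of optimal order, and for $k=2$ we obtain the exact bound. Two further answers follow. Under quadratic loss on a countable alphabet, dyadic data are worth $12n/17$ observations rather than $3n/4$. Also, we determine to second order the smallest critical value that makes Pearson's test with many cells asymptotically valid for all arrays.

\medskip
Several ingredients have antecedents. Our first key lemma uses the argument by which Gumbel (1954) and Hartley and David (1954) bound an expected maximum. The condition describing the quadratic variations is akin to the inequalities of Border (1991) for auctions, in the majorization form of Hart and Reny (2015). The extremal arrays use the min-hash rule of Broder (1997), whose optimality for correlated sampling is studied by Bavarian et al.\ (2020). Finally, for binary dyadic data, maximizing the variance of $\G$ is the graph problem solved by Ahlswede and Katona (1978). Our dyadic inequality concerns any number of values, and its proof uses the weighting method of Motzkin and Straus (1965).

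\medskip
Section \ref{sec:main} presents the framework, the results on $\G$ and the minimax theorems. Section \ref{sec:ext} treats quadratic loss and Pearson's test. The appendix contains two key lemmas, followed by all the proofs.

\section{The set up and main results}\label{sec:main}

\subsection{Set up}

Fix $k\ge2$ and let $\I_k$ be the set of $k$-tuples of distinct positive integers. We consider variables $(Y_{\bi})_{\bi\in\I_k}$ with values in a Polish space $\mathcal Y$. The word ``array'' always refers to a family that satisfies the following condition, which is Assumption 1 in DDG.

\begin{hyp}\label{as:dgp}
The law of $(Y_{\bi})_{\bi\in\I_k}$ is invariant under relabelling of the units. The subarrays formed on two disjoint sets of units are independent.
\end{hyp}

We write $P$ for the marginal distribution. The statistician observes the $Y_{\bi}$ whose indices are all at most $n$, and $\P_n$ denotes their empirical measure. By the Aldous--Hoover--Kallenberg representation (Kallenberg, 1989; Lemma 2.1 in DDG), $Y_{\bi}$ is a fixed function of i.i.d.\ variables $U_J$ indexed by the nonempty sets $J$ of entries of $\bi$. We abbreviate $U_{\{i\}}$ to $U_i$.

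\medskip
It is convenient to remove the ordering of tuples. For each set $A$ of $k$ units, let $Y_A=Y_{\bi}$, where $\bi$ is a uniformly random ordering of $A$, drawn independently of everything else. Put
$$Y=Y_{\{1,\dots,k\}},\qquad Y'=Y_{\{1,k+1,\dots,2k-1\}}.$$
Let $Q_u$ be the law of $Y$ given $U_i=u$, which is the same for all $i\le k$. Given $U_1$, the variables $Y$ and $Y'$ are independent with law $Q_{U_1}$. The limit $\G$ of $\sqrt n(\P_n-P)$ in Theorem 2.1 of DDG is the centered Gaussian process with covariance
\begin{equation}\label{eq:K}
K(f_1,f_2)=k^2\,\Cov(f_1(Y),f_2(Y'))=k^2\,\Cov(Q_{U_1}f_1,Q_{U_1}f_2).
\end{equation}
We view $\G$ as indexed by $L^2(P)$. Our results involve the following quantities:
$$t_1=\Pr(Y=Y'),\qquad t_0=\sum_y P\{y\}^2,\qquad w(y)=k^2\Pr(Y'=Y\mid Y=y).$$
Thus $t_1$ and $t_0$ are the probabilities of a tie between tuples with one and with no common unit. We call $w$ the \emph{local design effect}. Note that $Pw=k^2t_1$.

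\medskip
Ties may occur even if $P$ has no atom. For instance, if $k=2$ and $Y_{i_1,i_2}$ is the GDP of the exporter $i_1$, then $t_1=1/4$ and $w=1$. The next example is central. Let $(V_i,X_i)_{i\ge1}$ be i.i.d.\ pairs with $V_i$ uniform on $[0,1]$, and set
\begin{equation}\label{eq:winner}
Y_{\bi}=X_{i^*},\quad\text{where $i^*$ is the entry of $\bi$ with the largest $V_i$.}
\end{equation}
We call \eqref{eq:winner} a \emph{winner array}. It satisfies $t_1\ge1/(2k-1)$, because $Y=Y'$ whenever unit 1 has the highest rank among the first $2k-1$ units.

\subsection{Ties and the limit process}

Our first theorem identifies $w$ as the density of the quadratic variation of $\G$ and describes its possible values. For $p\in[0,1]$, let
$$\Lambda(p)=\kappa\left[1-(1-p)^{2-1/k}\right].$$

\begin{thm}\label{thm:qv}
Suppose that $P$ has no atom. Then:
\begin{enumerate}
\item Let $(\mathcal C_N)_{N\geq 1}$ be nested finite Borel partitions of $\mathcal Y$ that together separate points. For every array with marginal $P$ and every Borel set $B$,
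$$\sum_{C\in\mathcal C_N}\G(\ind_{B\cap C})^2\longrightarrow\int_Bw\,dP\quad\text{in }L^2.$$
\item A measurable function $w\ge0$ is the local design effect of some array with marginal $P$ if and only if
\begin{equation}\label{eq:major}
\int_Bw\,dP\le\Lambda(P(B))\quad\text{for all Borel sets }B.
\end{equation}
\item In particular $t_1\le1/(2k-1)$. Equality holds if and only if the array is a winner array.
\end{enumerate}
\end{thm}

With real data, Part 1 shows that the limit of the empirical cdf process has zero quadratic variation unless there are exact ties. Dependence without ties, however strong, does not produce the roughness of a Brownian bridge. Part 2 holds because a value can be an atom of $Q_{U_i}$ for at most one member $i$ of a tuple. The members thus compete for the value of the tuple, and they cannot all obtain it often.

\medskip
Since $\Lambda'(0)=k$, the local design effect can be close to $k$ on a set of small probability. The improvement from $k$ to $\kappa$ therefore concerns averages over $\mathcal Y$, and not each variance $K(f,f)$. When the inflation is the same for all $f$, however, $\kappa$ is the exact limit.

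\begin{cor}\label{cor:bridge}
Suppose that $P$ has no atom and let $c\ge0$. There is an array with marginal $P$ for which $\G$ is distributed as $\sqrt c$ times the $P$-Brownian bridge if and only if $c\le\kappa$.
\end{cor}

\subsection{Marginal distributions with atoms}

Minimax results require bounds that hold uniformly over arrays and that apply to discretized data. The next theorem provides them.

\begin{thm}\label{thm:ties}
For every array,
\begin{equation}\label{eq:ties}
t_1\le\frac1{2k-1}+2k^3\,t_0^{1-1/(2k)}.
\end{equation}
If $k=2$, then
\begin{equation}\label{eq:ties2}
t_1\le\frac13+\frac23\,t_0^{3/4}.
\end{equation}
\end{thm}

To assess these bounds, fix $x\in[0,1]$ and take $Y_{\bi}=\max(x,V_{i_1},\dots,V_{i_k})$. Then
\begin{equation}\label{eq:censored}
t_0=x^{2k},\qquad t_1=\frac1{2k-1}+\frac{2k-2}{2k-1}\,x^{2k-1}.
\end{equation}
Hence the exponent in \eqref{eq:ties} is optimal for every $k$, and \eqref{eq:ties2} is attained for every value of $t_0$.

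\subsection{Application to minimax estimation}

We now compute two minimax risks. The infima below are over all estimators, which may use the labels of the units and the pattern of ties.

\medskip
Let us start with discrete data. We identify $P$ with the vector $(P\{y\})_y$, and we let $\mathcal A_d$ be the set of all arrays with values in $\{1,\dots,d\}$.

\begin{thm}\label{thm:tv}
If $d\to\infty$ and $n/d\to\infty$, then
$$\inf_{\widehat P}\sup_{\mathcal A_d}\E\|\widehat P-P\|_1\sim\sup_{\mathcal A_d}\E\|\P_n-P\|_1\sim\sqrt{\frac2\pi\,\frac{\kappa d}{n}}.$$
\end{thm}

Next, fix an integer $s\ge1$ and $L>0$. Let $\mathcal W$ be the set of densities $g$ on the circle $\R/\mathbb Z$ whose weak derivative of order $s$ satisfies $\int_0^1(g^{(s)})^2\le L$. Let $\mathcal A_{\mathcal W}$ be the set of all arrays whose marginal has a density $g\in\mathcal W$.

\begin{thm}\label{thm:pinsker}
As $n\to\infty$,
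$$\inf_{\widehat g}\sup_{\mathcal A_{\mathcal W}}\E\int_0^1(\widehat g-g)^2\sim\big(L(2s+1)\big)^{\frac1{2s+1}}\left(\frac{s}{\pi(s+1)}\,\frac\kappa n\right)^{\frac{2s}{2s+1}}.$$
This risk is attained by a linear smoother of $\P_n$.
\end{thm}

With $\kappa$ replaced by 1, these are the i.i.d.\ constants; see Kamath et al.\ (2015) and Efroimovich and Pinsker (1982). Hoeffding's comparison gives the upper bounds with $k$ in place of $\kappa$. The conditional density assumption of Graham, Niu and Powell (2024) and Cattaneo, Feng and Underwood (2024) forces $t_1=0$ and leads to faster rates. Theorem \ref{thm:pinsker} gives the exact price of dropping it.

\medskip
One might hope to beat $\kappa$ by deleting duplicates. This works for \eqref{eq:winner} when $X_i$ is independent of $V_i$, since the $X_i$ are then an i.i.d.\ sample from $P$. The theorems show that it cannot work in general. In the least favorable arrays, the rank $V_i$ determines the region in which $X_i$ falls. The data then amount to a stratified sample in which some regions are represented by too few units.

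\section{Extensions}\label{sec:ext}

We consider two problems in which the term in $t_0$ of Theorem \ref{thm:ties} matters. The first uses its exact constant, and the second its exponent.

\subsection{Quadratic loss with dyadic data}

For a distribution on $\N$, the minimax risk under squared $\ell^2$ loss is asymptotically $1/n$ with i.i.d.\ data. It is approached by distributions with many small atoms. Theorem \ref{thm:qv} may then suggest the value $4/(3n)$ for dyadic data, but the true risk is larger. Let $\mathcal A_\infty$ be the set of all arrays with values in $\N$.

\begin{thm}\label{thm:brier}
Suppose that $k=2$. For every $n\ge2$,
$$\sup_{\mathcal A_\infty}\E\|\P_n-P\|_2^2=\frac{2}{3n(n-1)}\left[2n-1+\frac{(n-2)^4}{(2n-3)^3}\right].$$
Moreover, as $n\to\infty$,
$$\inf_{\widehat P}\sup_{\mathcal A_\infty}\E\|\widehat P-P\|_2^2\sim\frac{17}{12\,n}.$$
\end{thm}

Asymptotically, the least favorable marginal has one atom of mass $1/4$ and spreads the remaining mass thinly. The atom is the common value of all pairs formed within the lower-ranked half of the units.

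\subsection{Pearson's test with many cells}

Let $k$ be arbitrary again, and consider the hypothesis that $P$ is uniform on $\{1,\dots,d\}$. Under this hypothesis, as $n\to\infty$, Pearson's statistic $nd\,\|\P_n-P\|_2^2$ converges in distribution to $\sum_{i\le d}\lambda_iZ_i^2$. Here the $Z_i$ are i.i.d.\ standard normal and $\lambda_1\ge\dots\ge\lambda_d$ are the eigenvalues of the matrix
$$\Sigma=\big(d\,K(\ind_{\{y\}},\ind_{\{z\}})\big)_{y,z\le d}.$$
They are the generalized design effects of Rao and Scott (1981). Let $c_d(\alpha)$ be the supremum of the $1-\alpha$ quantile of this limit over all arrays with uniform marginal, and let $z_{1-\alpha}$ be the standard normal quantile.

\begin{thm}\label{thm:pearson}
For every array with uniform marginal on $\{1,\dots,d\}$ and every $j\le d$,
\begin{equation}\label{eq:spec}
\lambda_1+\dots+\lambda_j\le d\,\Lambda(j/d)+2k^{5/2}d^{3/4}.
\end{equation}
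For the array $Y_{\bi}=\lceil d\max(V_{i_1},\dots,V_{i_k})^k\rceil$, the left-hand side is at least $d\,\Lambda(j/d)-k^2$ for all $j$. Moreover, for $\alpha\in(0,1/2)$ and $d\to\infty$,
$$c_d(\alpha)=\kappa d+z_{1-\alpha}\sqrt{\frac{2k^3}{3k-2}\,d}+o(\sqrt d).$$
\end{thm}

Thus a single array is asymptotically least favorable for the whole spectrum. With dyadic data, the critical value is $4d/3+2z_{1-\alpha}\sqrt d+o(\sqrt d)$.

\section{Conclusion}

For the global losses of Section \ref{sec:main}, the worst-case cost of polyadic dependence is governed by ties, and it is a factor $k^2/(2k-1)$ in the sample size. The phenomenon is specific to joint exchangeability. A separately exchangeable array contains $\min_j n_j$ i.i.d.\ observations on its diagonal, and it may be a function of that many i.i.d.\ observations, so no gain is possible there.

\medskip
We have not found the best constant in \eqref{eq:ties} for $k\ge3$. By \eqref{eq:censored}, it is at least $(2k-2)/(2k-1)$. If this value is correct, the constant $17/12$ of Theorem \ref{thm:brier} generalizes to $\kappa[1+(1-1/k)^{2k}]$. We leave this question open.

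\appendix

\section{Key lemmas}

Throughout, $M=\max(V_1,\dots,V_k)$ for i.i.d.\ uniform variables $V_i$, and $\rho=M^{k-1}$. Since $M$ has density $kv^{k-1}$, we have $\E\rho=k/(2k-1)$ and
\begin{equation}\label{eq:Lambda}
\Lambda(p)=\E\big[k\rho\,\ind\{M^k>1-p\}\big],\qquad\max_{p\in[0,1]}\,[\Lambda(p)-cp]=\E(k\rho-c)_+\quad(c\in\R).
\end{equation}

\begin{lem}\label{lem:rank}
Let $h\ge0$ be bounded and measurable, and let $H=\max_{i\le k}h(U_i)$. The $V_i$ can be chosen so that the pairs $(U_i,V_i)$ are i.i.d.\ and $h(U_i)=h^*(V_i)$ for a nondecreasing function $h^*$. Then
\begin{equation}\label{eq:rank1}
\E[H^2/\rho]=k\,\E h(U_1)^2,
\end{equation}
and every random variable $\xi$ with values in $[0,1]$ satisfies
\begin{equation}\label{eq:rank2}
2\,\E[\sqrt\xi\,H]\le\Lambda(\E\xi)/k+k\,\E h(U_1)^2.
\end{equation}
\end{lem}

\begin{proof}
Let $h^*$ be the quantile function of $h(U_1)$, and let $V_i$ be the randomized probability integral transform of $h(U_i)$. Then $H=h^*(M)$, so $\E[H^2/\rho]=k\int_0^1h^*(v)^2dv$. This is \eqref{eq:rank1}. Next, $2\sqrt\xi H\le\xi\rho+H^2/\rho$. For a given mean $p=\E\xi$, the quantity $\E[\xi\rho]$ is largest when $\xi=\ind\{M^k>1-p\}$. Hence \eqref{eq:rank2} follows from \eqref{eq:Lambda} and \eqref{eq:rank1}.
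\end{proof}

The second lemma is the usual H\'ajek projection, with a remainder bounded uniformly over arrays.

\begin{lem}\label{lem:hajek}
For $f\in L^2(P)$ and $n\geq k$,
$$\P_nf-Pf=\frac kn\sum_{i=1}^n(Q_{U_i}f-Pf)+r_n(f).$$
The two terms are centered and uncorrelated. The first has variance $K(f,f)/n$, and $\E r_n(f)^2\le k^4Pf^2/n^2$.
\end{lem}

\begin{proof}
The first term equals $\sum_i\E[\P_nf-Pf\mid U_i]$. It is thus an orthogonal projection of $\P_nf-Pf$, and its variance is given by \eqref{eq:K}. Let $\bar f_A$ be the average of $f(Y_{\bi})$ over the orderings $\bi$ of $A$. The covariance of $\bar f_A$ and $\bar f_{A'}$ is zero if $A\cap A'=\emptyset$, equals $K(f,f)/k^2$ if $|A\cap A'|=1$, and never exceeds $Pf^2$. Two independent uniform $k$-subsets of $\{1,\dots,n\}$ intersect with probability at most $k^2/n$, and share two or more units with probability at most $k^4/n^2$. Therefore $\V(\P_nf)\le K(f,f)/n+k^4Pf^2/n^2$.
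\end{proof}

We also rely on four classical results.
\begin{enumerate}
\item[(F1)] (Strassen, 1965.) If $A$ and $B$ are integrable and $\E(A-c)_+\le\E(B-c)_+$ for all real $c$, they can be coupled so that $\E[B\mid A]\ge A$.
\item[(F2)] (Central limit theorem in $L^1$; Goldstein, 2010.) If the $\xi_i$ are i.i.d., centered and bounded by 1 in absolute value, then $\E|\sum_{i\le n}\xi_i|\le\sqrt{2n\V(\xi_1)/\pi}+1$.
\item[(F3)] (Local asymptotic minimax theorem; van der Vaart, 1998, Theorem 8.11.) Let $X_1,\dots,X_N$ be i.i.d.\ on a finite set with probability vector $\mu$. Let $\psi$ be a smooth vector-valued map and $\ell$ a norm or a squared norm. For every $\mu_0$ with positive entries,
$$\liminf_{N\to\infty}\,\inf_{\widehat\psi}\sup_\mu\E\,\ell\big(\sqrt N(\widehat\psi-\psi(\mu))\big)\ge\E\,\ell(Z),$$
where $Z$ is centered Gaussian, with the covariance that $(\partial\psi/\partial\mu_{X_1})(\mu_0)$ has under $\mu_0$.
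\item[(F4)] (Van Trees inequality; Gill and Levit, 1995.) Suppose that a scalar parameter of a smooth model has Fisher information at most $I$, and a smooth, compactly supported prior with Fisher information $I_0$. Then the Bayes quadratic risk is at least $1/(I+I_0)$.
\end{enumerate}

\section{Proofs of the main results}

We use repeatedly the following identities, valid for Borel $B$ and $i\le k$:
\begin{equation}\label{eq:id}
\Pr(Y=Y'\in B)=\E\sum_{y\in B}Q_{U_1}\{y\}^2=\E\big[\ind_B(Y)Q_{U_i}\{Y\}\big],\qquad t_0=\E\sum_yQ_{U_1}\{y\}Q_{U_2}\{y\}.
\end{equation}
The last one holds because independent draws from $Q_{U_1}$ and $Q_{U_2}$ are i.i.d.\ with law $P$.

\subsection{Theorem \ref{thm:qv}}

\paragraph{First step: quadratic variation.} By \eqref{eq:K}, the mean of the sum in Part 1 is
$$k^2\Pr(Y,Y'\text{ lie in $B$ and in the same cell of }\mathcal C_N)-k^2\sum_{C\in\mathcal C_N}P(B\cap C)^2.$$
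The sets $\bigcup_{C\in\mathcal C_N}C\times C$ decrease to the diagonal. So the first term tends to $k^2\Pr(Y=Y'\in B)=\int_Bw\,dP$, and $\sum_CP(C)^2\to t_0=0$.

Since $K(f,f)\le k^2Pf^2$, the covariance matrix of $(\G(\ind_{B\cap C}))_C$ has trace at most $k^2$ and operator norm at most $k^2\max_CP(C)$. The variance of the sum is twice the squared Frobenius norm of this matrix. It is thus at most $2k^4\max_CP(C)$, which tends to zero.

\paragraph{Second step: necessity of \eqref{eq:major}.} Let $T=\Pr(Y=Y'\in B)$, $h(u)=(\sum_{y\in B}Q_u\{y\}^2)^{1/2}$ and $D_i=\ind_B(Y)Q_{U_i}\{Y\}$. By \eqref{eq:id}, $\E D_i=\E h(U_1)^2=T$, and $\E[D_iD_j]\le t_0=0$ for $i\ne j$. So at most one $D_i$ is nonzero. As $D_i\le h(U_i)$, we get $\sum_iD_i\le\ind_B(Y)H$. Then \eqref{eq:rank2} with $\xi=\ind_B(Y)$ gives
$$2kT\le\Lambda(P(B))/k+kT,$$
which is \eqref{eq:major}.

\paragraph{Third step: the case of equality.} Take $B=\mathcal Y$ and suppose that $t_1=1/(2k-1)$. Both inequalities $\sum_iD_i\le H$ and $2H\le\rho+H^2/\rho$ must then be equalities almost surely. The second gives $h^*(M)=M^{k-1}$, so $h(U_i)=V_i^{k-1}$ and these values are distinct. The first then gives $Q_{U_{i^*}}\{Y\}=h(U_{i^*})>0$ for the unit $i^*\le k$ with the largest $V_i$. By the definition of $h$, this means that $Y$ is the only atom of $Q_{U_{i^*}}$.

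For each unit $i$, let $V_i=h(U_i)^{1/(k-1)}$. Let $X_i$ be the atom of $Q_{U_i}$ if there is exactly one, and a fixed point otherwise. Each ordering of $\{1,\dots,k\}$ has positive probability, so \eqref{eq:winner} holds almost surely for all these orderings, and hence for every tuple. The converse follows from $t_1\ge1/(2k-1)$ for winner arrays.

\paragraph{Fourth step: sufficiency of \eqref{eq:major}.} Let $Z$ have law $P$. Applying \eqref{eq:major} to $B=\{w>c\}$ and using \eqref{eq:Lambda}, we get $\E(w(Z)-c)_+\le\E(k\rho-c)_+$ for all $c$. Couple $w(Z)$ and $k\rho$ by (F1), and take $Z$ and $M$ conditionally independent given $w(Z)$. Then
$$w_0(Z):=\E[k\rho\mid Z]\ge w(Z),\qquad w_0(Z)>0.$$
Let $a=w/w_0$. Independently for each unit, draw $V_i$ uniform, draw $X_i$ from the law of $Z$ given $M=V_i$, and mark the unit with probability $a(X_i)$. If the highest-ranked entry $i^*$ of $\bi$ is marked, set $Y_{\bi}=X_{i^*}$. Otherwise, let $Y_{\bi}$ be a new independent draw from the distribution proportional to $(1-a)\,dP$.

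This defines an array. Its marginal is $P$, because $(X_{i^*},V_{i^*})$ has the law of $(Z,M)$. The law of $X_i$ is absolutely continuous with respect to $P$, so it has no atom. Up to a null set, $Y=Y'$ therefore holds if and only if unit 1 is marked and has the highest rank in both tuples. Hence
$$k^2\Pr(Y=Y'\in B)=k^2\,\E\big[V_1^{2k-2}(a\ind_B)(X_1)\big]=\E\big[k\rho\,(a\ind_B)(Z)\big]=\int_Bw\,dP.$$
This completes the proof. \qed

\subsection{Corollary \ref{cor:bridge}}

If $K=c\,\Cov_P$, the sum in Part 1 of Theorem \ref{thm:qv}, with $B=\mathcal Y$, has a mean that tends to $c$. So $c=k^2t_1\le\kappa$. Conversely, use the construction of the fourth step with $Z$ independent of $M$ and $a=c/\kappa$. Given the variables of unit 1, the mean of $f(Y)-Pf$ is $V_1^{k-1}(f(X_1)-Pf)$ if that unit is marked, and zero otherwise. Thus $K=k^2a\,\E[V_1^{2k-2}]\,\Cov_P=c\,\Cov_P$. \qed

\subsection{Theorem \ref{thm:ties}}

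\paragraph{Proof of \eqref{eq:ties}.} Define $h$ and $D_i$ as in the second step above, with $B=\mathcal Y$. Let $D=\max_iD_i\le H$ and $R=\sum_iD_i-D\le(k-1)D$. We have
$$2\sum_iD_i=\rho+\frac{D^2}\rho+\Gamma,\qquad\text{where }\Gamma=2R-\frac{(D-\rho)^2}\rho.$$
Taking expectations and using \eqref{eq:rank1},
\begin{equation}\label{eq:Gamma}
k\Big(t_1-\frac1{2k-1}\Big)\le\E\Gamma.
\end{equation}
The bound on $R$ gives $\Gamma\le2kD-\rho-D^2/\rho$. It follows that $\Gamma\le(k^2-1)\rho$, and that $\Gamma\le0$ if $D\le\rho/(2k)$. If $D>\rho/(2k)$, then $\Gamma\le2R\le4kDR/\rho$. As $DR\le\sum_{i<j}D_iD_j$, we have in all cases
$$\Gamma\le\frac{4k}\rho\sum_{i<j}\sum_yQ_{U_i}\{y\}Q_{U_j}\{y\}.$$
Fix $x\in(0,1]$. We use the bound $(k^2-1)\rho$ on $\{M\le x\}$ and the last display on $\{M>x\}$. Let $M_{ij}$ be the maximum of the $V_l$ with $l\le k$ and $l\notin\{i,j\}$, with $M_{ij}=0$ if $k=2$. On $\{M>x\}$, we have $1/\rho\le\max(x,M_{ij})^{1-k}$. The latter variable is independent of $(U_i,U_j)$, and its mean is
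$$x^{-1}+(k-2)\int_x^1v^{-2}dv\le(k-1)/x.$$
By \eqref{eq:id}, therefore,
$$\E\Gamma\le(k^2-1)x^{2k-1}+2k^2(k-1)^2\,t_0/x.$$
Choose $x=t_0^{1/(2k)}$, or let $x\to0$ if $t_0=0$. Then $\E\Gamma\le2k^4t_0^{1-1/(2k)}$, and \eqref{eq:ties} follows from \eqref{eq:Gamma}.

\paragraph{Proof of \eqref{eq:ties2}, first step: a finite inequality.} Let $c(u,v)=c(v,u)$ be arbitrary labels attached to all pairs $u,v\in\{1,\dots,N\}$. For weights $\mu=(\mu_u)_u$, define
$$q_y(u)=\sum_{v:\,c(u,v)=y}\mu_v,\qquad p_y=\sum_u\mu_uq_y(u),\qquad T_1=\sum_u\mu_u\sum_yq_y(u)^2,\qquad T_0=\sum_yp_y^2.$$
We claim that $\Phi=3T_1-2T_0^{3/4}\le1$ whenever $\mu$ is a probability vector.

Take $\mu$ that maximizes $\Phi$ on the simplex, and discard the points with zero weight. Put $x=T_0^{1/4}\in(0,1]$. The function $\Phi$ is smooth near $\mu$ and homogeneous of degree 3. By Lagrange's condition and Euler's identity, $\partial\Phi/\partial\mu_u=3\Phi$ for every $u$. Now
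$$\frac{\partial T_1}{\partial\mu_u}=\sum_y\big[q_y(u)^2+2s_y(u)\big],\qquad\frac{\partial T_0}{\partial\mu_u}=4\sum_yp_yq_y(u),\qquad\text{where }s_y(u)=\sum_{v:\,c(u,v)=y}\mu_vq_y(v).$$
Hence, for every $u$,
$$\Phi=\sum_yq_y(u)^2+2\sum_y\Big[s_y(u)-\frac{p_yq_y(u)}x\Big].$$
Let $\theta=\max_{u,y}q_y(u)$. We have $0\le s_y(u)\le\min(p_y,\theta q_y(u))$. Each bracket is thus at most $s_y(u)(1-q_y(u)/x)$, and
\begin{equation}\label{eq:vertex}
\Phi\le\sum_yq_y(u)^2+2\theta\sum_yq_y(u)\Big(1-\frac{q_y(u)}x\Big)_+\quad\text{for every }u.
\end{equation}

Suppose first that $\theta\ge x$, and choose $u$ and $y_0$ with $q_{y_0}(u)=\theta$. The term $y_0$ in the second sum vanishes, and the other $q_y(u)$ add up to $1-\theta$. So
$$\Phi\le\theta^2+(1-\theta)^2+2\theta(1-\theta)=1.$$
Suppose next that $\theta<x$. Replacing $\theta$ by $x$ in \eqref{eq:vertex} gives $\Phi\le2x-\sum_yq_y(u)^2$. Averaging over $u$ with weights $\mu_u$, we obtain $\Phi\le2x-T_1$. Since $T_1=(\Phi+2x^3)/3$, this yields $4\Phi\le6x-2x^3\le4$. The claim is proved.

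\paragraph{Second step: passage to arrays.} Apply the claim with uniform weights, $c(u,v)=Y_{\{u,v\}}$ for $u\ne v$, and arbitrary labels on the diagonal. Terms with repeated units have total weight $O(1/N)$. By Assumption \ref{as:dgp}, $\E T_1\to t_1$ and $\E T_0\to t_0$ as $N\to\infty$. Jensen's inequality gives $3\E T_1\le1+2(\E T_0)^{3/4}$, and \eqref{eq:ties2} follows. \qed

\subsection{Theorem \ref{thm:tv}}\label{sub:tv}

\paragraph{Upper bound.} Let $K_y=K(\ind_{\{y\}},\ind_{\{y\}})$. By Lemma \ref{lem:hajek} and (F2),
$$\E\|\P_n-P\|_1\le\sqrt{\frac2{\pi n}}\sum_y\sqrt{K_y}+\frac{(k+k^2)d}n.$$
The last term is $o(\sqrt{d/n})$. Call $y$ large if $P\{y\}>d^{-1/2}$, and small otherwise. There are at most $\sqrt d$ large values and $K_y\le k^2P\{y\}$. By the Cauchy--Schwarz inequality, they contribute at most $kd^{1/4}$ to the sum.

Now replace each entry of the array that takes a large value by an independent uniform variable on $(-1,0)$. The new array has $t_0\le d^{-1/2}$ and $t_1=\sum_{y\text{ small}}\E Q_{U_1}\{y\}^2$. By \eqref{eq:ties}, $\sum_{y\text{ small}}K_y\le\kappa+o(1)$ uniformly over $\mathcal A_d$. So the small values contribute at most $\sqrt{(\kappa+o(1))d}$, which proves the upper bound.

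\paragraph{Stratified arrays.} Let $0=v_0<\dots<v_m=1$, $\Delta_l=v_l-v_{l-1}$ and $a_l=v_l^k-v_{l-1}^k$. Given distributions $P_1,\dots,P_m$, consider the winner array in which $X_i$ has conditional law $P_l$ given $V_i\in(v_{l-1},v_l]$, whatever the value of $V_i$ in this interval. Its marginal is
\begin{equation}\label{eq:strat}
P=\sum_{l=1}^ma_lP_l.
\end{equation}
The observed array is a function of $(V_i,X_i)_{i\le n}$. For lower bounds, we may thus assume that these pairs are observed. The number $N_l$ of units in stratum $l$ is binomial with parameters $n$ and $\Delta_l$.

\paragraph{Lower bound.} Fix an integer $b\ge2$ and $\eps\in(0,1)$. Take $m=\lfloor d/b\rfloor$ and $v_l=(l/m)^{1/(2k-1)}$. Let the $P_l$ be arbitrary distributions on $m$ disjoint sets of $b$ values each. Denote by $r_N$ the minimax $\ell^1$ risk for a distribution on $b$ points with $N$ i.i.d.\ observations. By (F3) at the uniform distribution,
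$$\liminf_{N\to\infty}\sqrt N\,r_N\ge\sqrt{2(b-1)/\pi}.$$
Let $\bar N_l=\lceil(1+\eps)n\Delta_l\rceil$. By the minimax theorem, some prior on $P_l$ has Bayes risk at least $(1-\eps)r_{\bar N_l}$ with $\bar N_l$ observations, and hence also with fewer. Draw the $P_l$ independently from these priors. Given the $V_i$, only the observations of stratum $l$ carry information on $P_l$. By \eqref{eq:strat}, the Bayes risk for $P$ is therefore at least
$$(1-\eps)\sum_la_l\,r_{\bar N_l}\Pr(N_l\le\bar N_l).$$
The mean value theorem gives $(2k-1)v_l^{2k-2}\Delta_l\ge1/m$. Hence $\min_ln\Delta_l\to\infty$, and the probabilities above tend to one uniformly in $l$. The same inequality gives
$$\frac{a_l^2}{\Delta_l}\ge k^2v_{l-1}^{2k-2}\Delta_l\ge\Big(\frac{v_{l-1}}{v_l}\Big)^{2k-2}\frac\kappa m\ge\Big(1-\frac1l\Big)\frac\kappa m.$$
So $\sum_la_l/\sqrt{\Delta_l}\ge(1-o(1))\sqrt{\kappa m}$, and the minimax risk is at least
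$$(1-\eps-o(1))\sqrt{\frac{2\kappa(b-1)m}{\pi(1+\eps)n}}.$$
We conclude by letting $\eps\to0$ and $b\to\infty$. \qed

\subsection{Theorem \ref{thm:pinsker}}

Define $J=J_n$ by
\begin{equation}\label{eq:J}
\frac\kappa n\,\frac{s\,\pi^{2s}J^{2s+1}}{(s+1)(2s+1)}=L.
\end{equation}
The right-hand side in the theorem equals $\kappa Js/(n(s+1))$.

\paragraph{Upper bound.} For $j\in\mathbb Z$, let $e_j(y)=\exp(2\pi\mathrm ijy)$ and $\ell_j=(1-|2j/J|^s)_+$. We use Pinsker's estimator $\widehat g=\sum_j\ell_j(\P_n\bar e_j)e_j$. Its integrated squared bias is at most
$$\frac L{(\pi J)^{2s}}=\frac{\kappa J}n\,\frac s{(s+1)(2s+1)}.$$
Put $S=\sum_j\ell_j^2e_j$, so that $S(0)\sim2s^2J/((s+1)(2s+1))$. We have $\E|Q_{U_1}e_j|^2=\E e_j(Y-Y')$. By Lemma \ref{lem:hajek}, applied to real and imaginary parts, the integrated variance is at most
$$\frac{k^2}n\,\E S(Y-Y')+\frac{k^4}{n^2}S(0).$$
It now suffices to show that $\E S(Y-Y')\le(1/(2k-1)+o(1))S(0)$ uniformly over $\mathcal A_{\mathcal W}$. Indeed, the bounds on the squared bias and the variance then add up to $(1+o(1))\kappa Js/(n(s+1))$.

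Let $\|z\|$ be the distance from $z$ to $\mathbb Z$. The function $S$ is a convex combination of Dirichlet kernels, so $|S(z)|\le\min(S(0),1/(2\|z\|))$. For any integer $N\ge2$, therefore,
$$\E S(Y-Y')\le S(0)\Pr(\|Y-Y'\|\le N^{-2})+N^2/2.$$
Cut the circle into $N$ equal arcs, starting from a uniformly random point. Two points at distance at most $N^{-2}$ fall in the same arc with probability at least $1-1/N$. The densities in $\mathcal W$ are bounded by a common constant $C$. So for each starting point, the array of arc labels has $t_0\le C/N$. By \eqref{eq:ties},
$$\Big(1-\frac1N\Big)\Pr(\|Y-Y'\|\le N^{-2})\le\frac1{2k-1}+2k^3\sqrt{C/N}.$$
Letting $n\to\infty$ and then $N\to\infty$ gives the required bound.

\paragraph{Lower bound, first step: a parametric family.} We combine stratified arrays with a block construction in the manner of Golubev and Nussbaum (1990). As in heteroscedastic regression (Efromovich and Pinsker, 1996), the prior variance is proportional to the local noise level.

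Fix $\eps\in(0,1)$ and an integer $r\ge2$. Consider the real trigonometric polynomials with mean zero and degree at most $r+s$. On this space, the $j$th smallest eigenvalue of the form $\int(\phi^{(s)})^2$, relative to $\int\phi^2$, is at most $(\pi(j+1))^{2s}$. Impose the $s$ constraints $\phi(0)=\dots=\phi^{(s-1)}(0)=0$. By interlacing, there are orthonormal $\phi_1,\dots,\phi_r$ that satisfy them, whose $s$th derivatives are orthogonal, and for which
$$\gamma_j:=\int_0^1(\phi_j^{(s)})^2\le(\pi(j+s+1))^{2s}.$$
We extend these functions by zero outside $[0,1]$. The extensions have $s$ weak derivatives in $L^2$. Let $m=\lfloor(1-\eps)J/r\rfloor$ and
$$g_\beta(y)=1+\sum_{l\le m}\sum_{j<r}\beta_{lj}\sqrt m\,\phi_j(my-l+1).$$
Take the stratified array of Section \ref{sub:tv} with $v_l=(l/m)^{1/k}$, where $P_l$ has density $mg_\beta$ on $[(l-1)/m,l/m)$. Then $a_l=1/m$, so the marginal density is $g_\beta$. The number $\omega_l=a_l/\Delta_l$ lies between $kv_{l-1}^{k-1}$ and $kv_l^{k-1}$. Hence $\omega_l\le k$ and
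\begin{equation}\label{eq:omega}
\frac1m\sum_l\omega_l\to\int_0^1ky^{1-1/k}dy=\kappa.
\end{equation}

\paragraph{Second step: the Bayes risk.} Let $\beta_{lj}=\sigma_j\sqrt{\omega_l/n}\,\zeta_{lj}$, with $\sigma_j^2=(r/j)^s-1$. The $\zeta_{lj}$ are i.i.d., with mean zero, variance one and a smooth, compactly supported density whose Fisher information is at most $1+\eps$. On the support of this prior, $\|g_\beta-1\|_\infty=O(\sqrt{m/n})\to0$. Thus $g_\beta$ is a density for large $n$. Moreover, the Fisher information of $(V_i,X_i)_{i\le n}$ on $\beta_{lj}$ is at most $nm\Delta_l/\inf g_\beta\le(1+\eps)n/\omega_l$.

Apply (F4) to each coefficient, conditionally on the others. By Bessel's inequality, the Bayes risk of any estimator of $g_\beta$ is at least
\begin{equation}\label{eq:bayes}
\sum_{l\le m}\sum_{j<r}\frac{\omega_l}{(1+\eps)n}\,\frac{\sigma_j^2}{1+\sigma_j^2}=(1+o(1))\,\frac{1-\eps}{1+\eps}\,\frac{\kappa J}n\cdot\frac1r\sum_{j<r}\Big(1-\frac{j^s}{r^s}\Big).
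\end{equation}
The last factor tends to $s/(s+1)$ as $r\to\infty$.

\paragraph{Third step: the prior concentrates on $\mathcal W$.} The energy $\int(g_\beta^{(s)})^2$ equals $m^{2s}\sum_{l,j}\gamma_j\beta_{lj}^2$. By \eqref{eq:omega}, its mean is $(1+o(1))(\kappa/n)m^{2s+1}\sum_j\gamma_j\sigma_j^2$. Also,
$$\limsup_{r\to\infty}\,r^{-2s-1}\sum_{j<r}\gamma_j\sigma_j^2\le\pi^{2s}\int_0^1(x^s-x^{2s})\,dx=\frac{s\,\pi^{2s}}{(s+1)(2s+1)}.$$
By \eqref{eq:J}, the mean energy is therefore at most $(1-\eps)L$, if $r$ and then $n$ are large enough. The energy is a sum of $m$ independent terms, each bounded by $O(1/m)$. Hoeffding's inequality gives $\Pr(g_\beta\notin\mathcal W)\le e^{-cm}$ for some $c>0$.

The set $\mathcal W$ is closed, bounded and convex in $L^2$. By projection, we may restrict attention to estimators with values in $\mathcal W$, whose loss is bounded. The minimax risk is thus at least \eqref{eq:bayes} minus $O(e^{-cm})$, and the latter term is negligible. We conclude by letting $r\to\infty$ and $\eps\to0$. \qed

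\section{Proofs of the extensions}

\subsection{Theorem \ref{thm:brier}}

Let $Z_{ij}\in\ell^2$ be the average of the unit vectors at $Y_{i,j}$ and $Y_{j,i}$. Then $\P_n$ is the average of the $Z_{ij}$ over $i<j\le n$. We have $\E\langle Z_{12},Z_{13}\rangle=t_1$ and $\E\langle Z_{12},Z_{34}\rangle=t_0$. Also $\E\|Z_{12}\|_2^2\le1$, with equality for symmetric arrays. Writing $t_0=x^4$ and using \eqref{eq:ties2},
\begin{align*}
\binom n2\,\E\|\P_n-P\|_2^2&\le2(n-2)(t_1-t_0)+1-t_0\\
&\le\frac{2n-1}3+\frac{4(n-2)}3x^3-(2n-3)x^4.
\end{align*}
The last expression is largest at $x=(n-2)/(2n-3)$, which gives the stated value.

For the reverse inequality, let $X_i$ equal 0 with probability $x$ and be uniform on $\{1,\dots,d\}$ otherwise. Put $Y_{i,j}=\max(X_i,X_j)$. This array is a discretization of the one in \eqref{eq:censored}, so
\begin{equation}\label{eq:disc}
t_1\ge(1+2x^3)/3,\qquad t_0\le x^4+2/d.
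\end{equation}
Letting $d\to\infty$ proves the first assertion. In particular, the minimax risk is at most $(1+o(1))\,17/(12n)$.

Now let the law $\mu$ of $X_i$ on $\{0,\dots,d\}$ be unknown, and reveal $X_1,\dots,X_n$ to the statistician. The marginal of $\max(X_i,X_j)$ is a quadratic function $\psi(\mu)$. Its derivative with respect to $\mu_u$ is twice the law of $Y$ given $X_1=u$. The Gaussian vector in (F3) thus satisfies $\E\|Z\|_2^2=4(t_1-t_0)$. Take for $\mu_0$ the law above with $x=1/2$. By \eqref{eq:disc},
$$4(t_1-t_0)\ge4\Big(\frac5{12}-\frac1{16}-\frac2d\Big)=\frac{17}{12}-\frac8d.$$
The result follows by letting $d\to\infty$. \qed

\subsection{Theorem \ref{thm:pearson}}

\paragraph{First step: upper bound on the spectrum.} Let $A$ be the orthogonal projection onto the span of the first $j$ eigenvectors of $\Sigma$. View $Q_u$ as a vector of $\R^d$, and put $b_y(u)=(AQ_u)_y$ and $h(u)=\|AQ_u\|_2$. Then
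$$\sum_{i\le j}\lambda_i\le dk^2\,\E h(U_1)^2,\qquad\E b_Y(U_i)=\E h(U_1)^2,\qquad|b_y(u)|\le\sqrt{A_{yy}}\,h(u).$$
The second largest of the numbers $|b_Y(U_i)|$, $i\le k$, is at most
$$R=\Big(\sum_{i<i'\le k}\sum_yb_y(U_i)^2b_y(U_{i'})^2\Big)^{1/4}.$$
Therefore $\sum_ib_Y(U_i)\le\sqrt{A_{YY}}\,H+(k-1)R$. By Jensen's inequality, $\E b_y(U_1)^2\le\sum_zA_{yz}^2/d\le1/d$, and so $\E R\le k^{1/2}d^{-1/4}$. We apply \eqref{eq:rank2} with $\xi=A_{YY}$, whose mean is $j/d$:
$$2k\,\E h(U_1)^2\le\Lambda(j/d)/k+k\,\E h(U_1)^2+2k^{3/2}d^{-1/4}.$$
This proves \eqref{eq:spec}.

\paragraph{Second step: the least favorable array.} Consider the array in the theorem and let $v_y=(y/d)^{1/k}$. For $v\in(v_{y-1},v_y]$, we have $\Pr(Y=y\mid V_1=v)\ge v^{k-1}$. Hence
$$\Sigma_{yy}\ge dk^2\int_{v_{y-1}}^{v_y}v^{2k-2}dv-\frac{k^2}d.$$
The last $j$ diagonal entries thus add up to at least $d\Lambda(j/d)-k^2$. By Ky Fan's maximum principle, so do the $j$ largest eigenvalues.

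\paragraph{Third step: the critical value.} For every array with uniform marginal, \eqref{eq:ties} with $t_0=1/d$ gives
\begin{equation}\label{eq:m1}
\sum_i\lambda_i=dk^2(t_1-t_0)\le\kappa d+2k^5d^{1/(2k)}=\kappa d+o(\sqrt d).
\end{equation}
Next, all the $\lambda_i$ lie in $[0,k^2]$, so that
$$\sum_i\lambda_i^2=2\int_0^{k^2}\max_{0\le j\le d}\Big(\sum_{i\le j}\lambda_i-cj\Big)dc.$$
By \eqref{eq:spec} and \eqref{eq:Lambda}, uniformly over arrays,
\begin{equation}\label{eq:m2}
\frac1d\sum_i\lambda_i^2\le\E(k\rho)^2+o(1)=\frac{k^3}{3k-2}+o(1).
\end{equation}
By the second step, and because $\Lambda$ is Lipschitz, the array in the theorem attains both \eqref{eq:m1} and \eqref{eq:m2}, up to remainders of the orders shown.

Finally, take any sequence of arrays along which $\sum_i\lambda_i^2/d$ converges to some $\sigma^2\ge0$. Since the $\lambda_i$ are bounded, $\sum_i\lambda_i(Z_i^2-1)/\sqrt d$ converges in distribution to $\mathcal N(0,2\sigma^2)$. The $1-\alpha$ quantile of $\sum_i\lambda_iZ_i^2$ is then
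$$\sum_i\lambda_i+z_{1-\alpha}\,\sigma\sqrt{2d}+o(\sqrt d).$$
Every sequence of arrays has a subsequence of this kind, and $z_{1-\alpha}>0$. The expansion of $c_d(\alpha)$ follows from \eqref{eq:m1} and \eqref{eq:m2}. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt}
\item Ahlswede, R. and G. O. H. Katona (1978). Graphs with maximal number of adjacent pairs of edges. \emph{Acta Math. Acad. Sci. Hungar.} 32.
\item Ai, J., Y. Chen, O. Ku\v{z}elka and Y. Wang (2026). Removing the floor from Hoeffding and Bernstein inequalities for finite-population U-statistics. arXiv:2611.10551.
\item Bavarian, M., B. Ghazi, E. Haramaty, P. Kamath, R. L. Rivest and M. Sudan (2020). Optimality of correlated sampling strategies. \emph{Theory of Computing} 16.
\item Border, K. C. (1991). Implementation of reduced form auctions: a geometric approach. \emph{Econometrica} 59.
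\item Broder, A. Z. (1997). On the resemblance and containment of documents. In \emph{Compression and Complexity of Sequences}.
\item Cattaneo, M. D., Y. Feng and W. G. Underwood (2024). Uniform inference for kernel density estimators with dyadic data. \emph{J. Amer. Statist. Assoc.} 119.
\item Davezies, L., X. D'Haultf\oe uille and Y. Guyonvarch (2021). Empirical process results for exchangeable arrays. \emph{Ann. Statist.} 49. arXiv:1906.11293.
\item Efroimovich, S. Yu. and M. S. Pinsker (1982). Estimation of square-integrable probability density of a random variable. \emph{Problems Inform. Transmission} 18.
\item Efromovich, S. and M. Pinsker (1996). Sharp-optimal and adaptive estimation for heteroscedastic nonparametric regression. \emph{Statist. Sinica} 6.
\item Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.
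\item Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. \emph{Ann. Probab.} 38.
\item Golubev, G. K. and M. Nussbaum (1990). A risk bound in Sobolev class regression. \emph{Ann. Statist.} 18.
\item Graham, B. S., F. Niu and J. L. Powell (2024). Kernel density estimation for undirected dyadic data. \emph{J. Econometrics} 240.
\item Gumbel, E. J. (1954). The maxima of the mean largest value and of the range. \emph{Ann. Math. Statist.} 25.
\item Hart, S. and P. J. Reny (2015). Implementation of reduced form mechanisms: a simple approach and a new characterization. \emph{Econ. Theory Bull.} 3.
\item Hartley, H. O. and H. A. David (1954). Universal bounds for mean range and extreme observation. \emph{Ann. Math. Statist.} 25.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.
\item Kallenberg, O. (1989). On the representation theorem for exchangeable arrays. \emph{J. Multivariate Anal.} 30.
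\item Kamath, S., A. Orlitsky, D. Pichapati and A. T. Suresh (2015). On learning distributions from their samples. In \emph{Conference on Learning Theory}.
\item Motzkin, T. S. and E. G. Straus (1965). Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.} 17.
\item Oneal, J. R. and B. M. Russett (1997). The classical liberals were right: democracy, interdependence, and conflict, 1950--1985. \emph{International Studies Quarterly} 41.
\item Pelekis, C. and J. Ramon (2015). Hoeffding's inequality for sums of weakly dependent random variables. arXiv:1507.06871.
\item Rao, J. N. K. and A. J. Scott (1981). The analysis of categorical data from complex sample surveys. \emph{J. Amer. Statist. Assoc.} 76.
\item Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
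\end{list}

\end{document}
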